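# Stein Guidance with Optimal Pools: A Sharp Polylogarithmic Threshold beyond Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Guidance steers a diffusion by choosing among $K$ Gaussian candidates at each of $n$ steps, then corrects whole paths by Metropolis–Hastings. With exact values and $m$ updates, its centered pool gives total variation error $O((nK)^{-(m+1)/2})$. The correction is valid for every coupling of the candidates, and we determine what the best coupling achieves. No pool of size $o(\log n)$ improves the worst-case exponent of $n$. For smooth values in fixed dimension, every faster rate $n^{-p}$ is reached with $(1+o(1))(2\tau\log n)^j/j!$ candidates, where $j$ and $\tau$ are explicit functions of $p$ and $m$. A lower bound over all couplings matches this size, including its leading constant. The main ingredient couples $K$ standard Gaussian vectors so that their empirical moments through degree $2j$ are exact, except with probability $\exp\{-(\frac12+o(1))(j!K)^{1/j}\}$. This exponent is optimal.

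## 1 Introduction

A pretrained diffusion model can be steered at inference time toward a reward $\phi>0$. On a grid of $n$ steps, the goal is to sample
$$\Pi_n(dx_{0:n})=Z_n^{-1}\phi(x_n)P_n(dx_{0:n}),$$
where $P_n$ is the path law of the base sampler.

Stein Guidance, introduced by Zhu, Wang, Chen and Lu [1], does this without derivatives. Each step draws a *pool* of $K$ candidate states and keeps one with probability proportional to its value. The pool averages give an exact path weight, which is used in $m$ independence Metropolis–Hastings (MH) updates. With step size $h=1/n$ and fixed $m\ge1$, they prove that the output law satisfies
$$\|\nu_m-\Pi_n\|_{\rm TV}=O\Big(\Big[\mathcal A_{2m+2}^2+\frac h{K-1}\Big]^{(m+1)/2}\Big).\tag{1}$$

The first term measures Bellman error. The second is pool noise, and it remains when the values are exact. Its size comes from one particular coupling, the centered pool, which cancels the linear part of the value function. The weights are valid for any coupling with Gaussian marginals, and another coupling might cancel higher-order parts as well. This raises the question:

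> *How many candidates does a given accuracy require when their coupling is optimal?*

We answer it, with the leading constant, for every polynomial accuracy beyond (1). **Gaussian candidates can be made to cancel any fixed number of Taylor terms exactly, unless one candidate is so large that no placement of the others can offset it.** This rare event determines the optimal pool size. It gives a lower bound on weight variance for a fixed Brownian target (Theorem 1). We construct pools that fail essentially only on this event (Theorem 2), and derive matching bounds on the output error (Theorem 4).

Earlier work on optimal couplings treats quadratic costs [4], a restricted class of couplings [5], two samples [6], or a single function of the samples [7]. Here the minimum is over all couplings, and all polynomials of a given degree must be controlled together. Table 1 shows the gain over (1). Appendix A gives the comparison and its limits.

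**Table 1.** Candidates per step for one MH update, with exact smooth values and fixed dimension.

| Output error | Centered pool, from (1) | Optimal pool, up to a factor $1+o(1)$ |
|---|---|---|
| $O(n^{-2})$ | order $n$ | $2\log n$ |
| $O(n^{-3})$ | order $n^2$ | $4\log n$ |
| $O(n^{-4})$ | order $n^3$ | $2\log^2 n$ |
| $O(n^{-5})$ | order $n^4$ | $8\log^2 n$ |

## 2 The Obstruction: One Large Candidate Unbalances the Pool

Let $\gamma=N(0,I_d)$ and $\gamma_1=N(0,1)$. The base chain starts at a fixed $x_\star$. Its kernel $P_k(x,\cdot)$ is the law of $x+hb_k(x)+\sqrt h\,\sigma_k(x)Z$ with $Z\sim\gamma$. The values $H_0,\dots,H_n$ are positive, with $H_n=\phi$. Put $G_k=P_kH_{k+1}$. The values are *exact* if $H_k=G_k$ for all $k<n$.

A *pool* is any random tuple $(Z_1,\dots,Z_K)$ with each $Z_i\sim\gamma$. Its law may depend on $n$ and $k$, but it is drawn independently of the past.

**The algorithm of [1] with a general pool.** At step $k$, form the candidates
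$$Y_i=X_k+hb_k(X_k)+\sqrt h\,\sigma_k(X_k)Z_i.$$
Choose $X_{k+1}=Y_i$ with probability proportional to $H_{k+1}(Y_i)$, and record $S_k=K^{-1}\sum_iH_{k+1}(Y_i)$. The completed path has weight
$$R=H_0(x_\star)\prod_{k<n}\frac{S_k}{H_k(X_k)}.$$
Start from one such path. Then, $m$ times, draw an independent path and accept it with probability $\min\{1,R'/R\}$. The final path has law $\nu_m$.

Let $\mathcal Q$ be the joint law of the pools and selections in one proposal. Write
$$W=R/Z_n,\qquad w_k=S_k/G_k(X_k),\qquad M_k=\prod_{i<k}w_i .$$
The Gaussian marginals alone imply that $M_k$ is a mean-one martingale and that $\mathcal P=W\mathcal Q$ has path marginal $\Pi_n$ [1, Appendices B and C]. For exact values, $W=M_n$.

**The tail constraint.** Let $\psi_j$ be the orthonormal Hermite polynomial of degree $j\ge1$, and put $q=\psi_j^2$. Then $q\ge0$, $\int q\,d\gamma_1=1$, and $q(z)\sim z^{2j}/j!$ as $|z|\to\infty$. A single candidate with $q(z)>K$ therefore pushes the pool average of $q$ above its mean. Define
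$$K_j(\tau)=\frac{(2\tau\log n)^j}{j!}.$$

Suppose $K\le(1-\eta)K_j(\tau)$ with $\eta\in(0,1)$. Choose $0<\tau_0<\tau$ with $\tau_0^j>(1-\eta)\tau^j$, and set $z_n=\sqrt{2\tau_0\log n}$. For some $\zeta\in(0,1)$ and all large $n$,
$$q(z)\ge(1+\zeta)K\quad\text{for }|z|\ge z_n,\qquad \gamma_1(|z|>z_n)=n^{-\tau_0+o(1)}.\tag{2}$$

**Theorem 1 (Brownian weight variance).** *Take scalar Brownian motion from zero, $\phi(x)=1+e^{-x^2/2}$, and exact values. Fix $j\ge1$, $\tau\in(0,2]$ and $\eta\in(0,1)$. There are $c,C>0$ such that, for all large $n$:*

1. *If $K\le(1-\eta)K_j(\tau)$, every choice of pools has $\operatorname{Var}W\ge n^{1-2j-\tau+c}$.*
2. *If $K\ge(1+\eta)K_j(\tau)$, some pool has $\operatorname{Var}W\le Cn^{1-2j-\tau}$.*

*For each fixed $K$ and all large $n$, every choice of pools has $\operatorname{Var}W\ge c_K/n$, where $c_K>0$.*

Thus no coupling of a bounded number of candidates reduces the weight variance below order $h$. Appendix E contains the proof.

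## 3 Gaussian Pools with Exact Moments

Call $z_1,\dots,z_K\in\mathbb R^d$ a *$t$-design* if $K^{-1}\sum_if(z_i)=\int f\,d\gamma$ for every polynomial $f$ of degree at most $t$. The centered pool is always a $1$-design. Deterministic designs of higher degree are classical, but using one would invalidate the path weights. We need a random design whose points are exactly Gaussian.

**Theorem 2 (Optimal failure exponent).** *Fix $d,j\ge1$. Let $\pi_t(K)$ be the infimum, over all pools of size $K$, of the probability that the pool is not a $t$-design. As $K\to\infty$,*
$$-\log\pi_{2j}(K)\sim\tfrac12(j!K)^{1/j},\qquad -\log\pi_{2j+1}(K)\sim\tfrac12(j!K/2)^{1/j}.$$

Guidance needs slightly more. Errors in low degrees carry larger Taylor coefficients, so those moments should usually remain exact when a high moment fails. Let $\psi_\alpha$ be the orthonormal multivariate Hermite polynomials, and put $\bar\psi_\alpha=K^{-1}\sum_i\psi_\alpha(Z_i)$.

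**Proposition 3 (Simultaneous exactness).** *Fix $d,j\ge1$ and $\eta\in(0,1)$. Set*
$$r_{2j+1}=\big((1-\eta)j!K/2\big)^{1/(2j)},\qquad r_{2j}=\big((1-\eta)j!K\big)^{1/(2j)},$$
*and $r_t=K^{1/(2j-1/2)}$ for $1\le t<2j$. For all large $K$, there is one pool such that*
$$\Pr(\text{the pool is not a $t$-design})\le K\gamma(|z|>r_t),\qquad 1\le t\le 2j+1.$$

The construction has two stages. First, each point in the Gaussian tail is grouped with points from a fixed ball that offset its moments. The mass used in that ball is then subtracted from $\gamma$. Second, the remaining measure is written exactly as a mixture of designs. The pool does not depend on the reward or the values. Appendix B proves both results.

## 4 Sampling Error and Pool Size

**Assumption 1 (Regularity of order $t$).** There is $L<\infty$, independent of $n$, such that $H_k\in C^t$ and
$$L^{-1}\le H_k\le L,\qquad \|\nabla^iH_k\|_{\rm op}\le L\quad(1\le i\le t),\qquad\|\sigma_{k-1}\|_{\rm op}\le L$$
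for $1\le k\le n$.

At order two this is equivalent to the assumption in [1]. As there, the drift is unrestricted.

Let $\Pi_n^H$ be the law of the chain with kernels $P_k(x,dy)H_{k+1}(y)/G_k(x)$. The Bellman error norm of [1] is
$$\mathcal A_\ell=\inf_{a\in\mathbb R}\Big\|\sum_{k<n}\log\frac{G_k(X_k)}{H_k(X_k)}-a\Big\|_{L^\ell(\Pi_n^H)}.$$

Fix $m\ge1$ and $p>(m+1)/2$. Define an integer $j\ge1$ and reals $s$ and $\tau>0$ by
$$\frac p{m+1}=j+s,\quad -\tfrac12<s\le\tfrac12,\qquad \tau=1+\max\{2s,(m+1)s\}.\tag{3}$$

**Theorem 4 (Sharp pool size).** *Fix also $d\ge1$ and $\eta\in(0,1)$. The following hold for all large $n$.*

1. *If $K\ge(1+\eta)K_j(\tau)$, there is a pool such that every instance satisfying Assumption 1 at order $2j+2$ has*
$$\|\nu_m-\Pi_n\|_{\rm TV}\le C\big(\mathcal A_{2m+2}^{\,m+1}+n^{-p}\big).$$
*Both $C$ and the required size of $n$ depend only on $m,p,\eta,d,L$.*

2. *There are instances, depending only on $n$, $j$ and $d$, with exact values and a two-dimensional state, that satisfy Assumption 1 at every order. On these instances, every choice of pools with $K\le(1-\eta)K_j(\tau)$ has*
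$$\|\nu_m-\Pi_n\|_{\rm TV}\ge n^{-p+c},$$
*where $c>0$ depends only on $m,p,\eta$.*

Appendices C and D prove the two parts. The lower bound concerns the returned path, after the discarded candidates are integrated out. It holds even for pools chosen with knowledge of the instance.

Letting $p$ decrease to $(m+1)/2$ shows that pools of size $o(\log n)$ have worst-case error at least $n^{-(m+1)/2-o(1)}$. Two antithetic candidates already attain this exponent. Beyond that point, (1) needs $K$ of order $n^{2p/(m+1)-1}$ to give error $n^{-p}$, whereas the optimal size is polylogarithmic.

The two branches of $\tau$ correspond to two regimes. When $s<0$, a typical path contains many unbalanced pools, whose errors add in mean square. When $s>0$, most paths contain none, and a single unbalanced pool determines the error.

**Dependence on dimension.** The thresholds above are asymptotic at fixed $d$. For the first improvement beyond centering, the dimension cost is linear up to a logarithm. Write $\widehat\Sigma=K^{-1}\sum_iZ_iZ_i^\top$.

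**Proposition 5 (Second moments in any dimension).**

1. *Every pool with $\sum_iZ_i=0$ has $\mathbb E\|\widehat\Sigma-I\|_F^2\ge d(d+3-K)/(K-1)$. For the pool of [1], this expectation is $d(d+1)/(K-1)$.*
2. *There is a pool of size $2dN$ that is a $3$-design except with probability at most $d\,e^{-(1/2-o(1))N}$. The $o(1)$ is as $N\to\infty$, uniformly in $d$.*

By this criterion the pool of [1] is nearly optimal when $K\ll d$. With $O(d\log(nd))$ candidates, second moments can be made exact outside an event of polynomially small probability.

## 5 Conclusion

Among couplings of a bounded number of Gaussian candidates, centering already gives the best power of the step size. For smooth values, larger pools do exponentially better than the factor $1/(K-1)$ suggests. The probability of one candidate that is too large to offset determines both the optimal moment matching and the optimal pool size for corrected sampling.

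---

**Reading the appendices.** Appendix A covers earlier work and scope. Appendix B constructs the pools. Appendices C and D prove Theorem 4, and Appendix E proves Theorem 1. Constants $c,C>0$ may change between lines and do not depend on $n$, $K$ or the coupling.

## A Related Work and Scope

The algorithm, its weighting identity and the norm $\mathcal A_\ell$ are from [1], which builds on the independent pools with MH correction of [2]. We also use two estimates from [1], stated in Appendix C.

Minimizing variance over couplings is the antithetic variates problem [3]. The centered Gaussian pool is optimal for certain quadratic transport costs [4]. It is also minimax for a cross-validation criterion within a class of schemes built from random linear maps of a Gaussian vector [5]. Reid et al. [6] solve a two-sample coupling problem for random features and leave its many-sample version open.

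Wang and Wang [7] characterize when copies of a variable with monotone density can have a constant sum. Applied to truncated $\chi_1^2$ variables, their result already gives the scale $e^{-K/2}$ for the single function $z^2$. This is the closest precedent we know for Theorem 2.

Several of our tools are classical. Bounding a quadrature weight by a squared polynomial is the Christoffel function argument. Correcting moments by perturbing a few nodes is standard in the construction of designs [8, 9]. Approximate moment balance with prescribed marginals is the subject of balanced sampling [10]. Lemma D.1 is a form of the known exact law of independence MH [11, 12]. Proposition 5(1) is a Welch-type bound [13].

The results have four limits.

- The lower bounds concern the algorithm of [1] with an arbitrary pool. They do not cover unequal quadrature weights [14] or adaptive value queries [15].
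- The construction proves that the pool law exists. We do not bound the arithmetic cost of sampling it, or the dependence on $d$ of the size at which Proposition 3 applies.
- The upper bounds use more than two derivatives. Some added smoothness is needed for the local variance, since randomized $K$-point integration over a $C^2$ ball has worst-case mean squared error at least of order $K^{-1-4/d}$ [16].
- Theorem 4(2) is a worst-case bound for path TV, and its instance has a drift that grows with $n$. Theorem 1 uses a fixed driftless instance but concerns weight variance.

## B Gaussian Designs: Construction and Optimality

Fix $d$ and $j$. Let $\Phi=(\psi_\alpha)_{1\le|\alpha|\le2j+1}$, a map from $\mathbb R^d$ to $\mathbb R^D$, and let $\mathcal S$ be the convex hull of its range.

For a random configuration $x_1,\dots,x_N$, its *moment vector* is $N^{-1}\sum_i\Phi(x_i)$. Its *intensity* is $\mathbb E[N^{-1}\sum_i\delta_{x_i}]$. A configuration with intensity $\gamma$ becomes a pool after a uniform random permutation.

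### B.1 Prescribed moments with bounded intensity

**Lemma B.1.** *Let $\mathcal C\subset\operatorname{int}\mathcal S$ be compact. There are a ball $B$ and constants $\Lambda\ge1$ and $N_0$ with the following property. For every $N\ge N_0$ and $y\in\mathcal C$, some random $N$-point configuration has moment vector $y$ almost surely and intensity at most $\Lambda\gamma|_B$. Its law can be chosen measurably in $y$.*

*Proof.* The vectors $\partial_l\Phi(x)$ span $\mathbb R^D$, because no nonzero linear combination of the coordinates of $\Phi$ is constant. Hence the map $F(x_1,\dots,x_D)=\sum_i\Phi(x_i)$ has a surjective derivative at some $x^*$. Put $u^*=F(x^*)$. By the inverse function theorem, $F$ is the first component of a diffeomorphism from a neighborhood of $x^*$ onto a neighborhood of $\overline B(u^*,2r)\times B'$. Here $r>0$ and $B'$ is a closed ball, which is a point when $d=1$.

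Given $u$ with $|u-2u^*|\le r$, draw $\xi$ uniformly from $B(0,r)$. Take two $D$-tuples whose first components in these coordinates are $u^*+\xi$ and $u-u^*-\xi$, and whose second components are uniform on $B'$. The resulting $2D$ points have $\Phi$-sum exactly $u$. Their marginal densities are bounded and have bounded support, uniformly in $u$. Call these points a *block*.

Choose $\vartheta\in(0,\frac12)$ so small that the vectors
$$y'=\frac{y-\vartheta'u^*/D}{1-\vartheta'},\qquad y\in\mathcal C,\quad0\le\vartheta'\le\vartheta,$$
form a compact subset of $\operatorname{int}\mathcal S$. Finitely many simplices in $\mathcal S$ cover this set. It therefore lies in the convex hull of finitely many vectors $\Phi(a_l)$.

Reserve $g=\lfloor\vartheta N/(2D)\rfloor$ blocks, and put $\vartheta'=2Dg/N$ and $N'=N-2Dg$. Write $y'=\sum_lp_l\Phi(a_l)$, choosing the probability vector $(p_l)$ of least Euclidean norm. Round the numbers $N'p_l$ by a fixed rule to integers with sum $N'$, changing each by at most one. Place that many points uniformly in the ball of radius $\epsilon\le1$ about $a_l$.

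The $\Phi$-sum of these $N'$ points differs from $N'y'=Ny-2gu^*$ by at most $C(\epsilon N+1)$. For a small fixed $\epsilon$ and large $N$, this is at most $gr$. Split the discrepancy equally among the blocks, so that the total sum is $Ny$. All points have uniformly bounded densities on a fixed ball, which gives the intensity bound. Every choice above is measurable in $y$. ∎

### B.2 Exact balance on a growing ball

**Lemma B.2.** *Let $\mu$ be a probability measure on $\{|z|\le\log K\}$, and let $K/2\le N\le K$. Some random $N$-point configuration has intensity $\mu$ and moment vector within $\epsilon_K$ of $\mu(\Phi)$ almost surely. Here $\epsilon_K\to0$ uniformly in $\mu$ and $N$.*

*Proof.* Partition the ball into at most $C\sqrt K\log^dK$ cells of diameter at most $K^{-1/(2d)}$. Assign them consecutive intervals of $[0,1)$ with lengths equal to their $\mu$-masses. Draw one uniform $U\in[0,1)$. Draw $x_i$ from $\mu$ conditioned on the cell whose interval contains $(i-1+U)/N$.

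The intensity is $\mu$, and the number of points in each cell differs from its mean by at most one. The moment error is therefore at most
$$C(\log K)^{2j+1}\big(K^{-1/(2d)}+K^{-1/2}\log^dK\big).\qquad∎$$

**Lemma B.3.** *Suppose the set $\mathcal C$ of Lemma B.1 contains a neighborhood of zero. For all large $K$, the following holds. Every probability measure $\mu$ on $\{|z|\le\log K\}$ with $\mu(\Phi)=0$ and $\mu\ge\frac12\gamma|_B$ is the intensity of a random $K$-point configuration whose moment vector is zero almost surely.*

*Proof.* Put $N=\lfloor K/(2\Lambda)\rfloor$ and $a=N/K$. Let $\mathcal K$ be the set of probability measures $\kappa\le\Lambda\gamma|_B$ with $\kappa(\Phi)=0$. It is nonempty by Lemma B.1.

For $\kappa\in\mathcal K$, the measure $(\mu-a\kappa)/(1-a)$ is a probability measure with zero $\Phi$-mean. Draw $K-N$ points with this intensity by Lemma B.2. Their moment vector $\xi$ satisfies $|\xi|\le\epsilon_K$ and $\mathbb E\xi=0$. Add $N$ points from Lemma B.1 with $y=-(1-a)\xi/a$, which lies in $\mathcal C$ for large $K$. The union has moment vector zero.

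Let $T\kappa$ be the unconditional intensity of the added points. Since $\mathbb Ey=0$, we have $T\kappa\in\mathcal K$. The union has intensity $\mu+a(T\kappa-\kappa)$.

Now mix this construction uniformly over $\kappa,T\kappa,\dots,T^{i-1}\kappa$. The intensity telescopes to
$$\mu+\frac ai(T^i\kappa-\kappa),$$
which tends to $\mu$. All these laws are supported on the compact set of $K$-tuples in the ball with zero moment vector. A weak subsequential limit has the required properties. ∎

### B.3 Room for one outlier

For a unit vector $\theta$, let $e(\theta)\in\mathbb R^D$ have coordinates $\theta^\alpha/\sqrt{\alpha!}$ for $|\alpha|=2j$, and zero otherwise. The next lemma supplies the sharp constant.

**Lemma B.4.** *If $0\le a<j!$, then $-a\,e(\theta)\in\operatorname{int}\mathcal S$.*

*Proof.* Otherwise a separating hyperplane gives $v\ne0$ such that
$$f(x)=\langle v,\Phi(x)+a\,e(\theta)\rangle\ge0\quad\text{for all }x.$$
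This polynomial is nonconstant and nonnegative. Its degree is therefore at most $2j$, and $\gamma(f)>0$. Put $\lambda=\langle v,e(\theta)\rangle$. Then $\gamma(f)=a\lambda$, so $\lambda>0$.

For every $x$, the polynomial $t\mapsto f(x+t\theta)$ is nonnegative and has leading term $\lambda t^{2j}$. It equals $f_1^2+f_2^2$ for real polynomials of degree at most $j$. Their $t^j$-coefficients satisfy $c_1^2+c_2^2=\lambda$. Expansion in Hermite polynomials gives $\gamma_1(f_i^2)\ge j!\,c_i^2$. Integrating over $x\perp\theta$ yields $\gamma(f)\ge j!\lambda>a\lambda$, a contradiction. ∎

### B.4 Proofs of the pool results

*Proof of Proposition 3.* Let $\mathcal C_0$ be the convex hull of
$$\{-a\,e(\theta):0\le a\le(1-\eta)j!,\ |\theta|=1\}.$$
By Lemma B.4, it is a compact subset of $\operatorname{int}\mathcal S$ containing zero. Apply Lemma B.1 to a compact neighborhood $\mathcal C\subset\operatorname{int}\mathcal S$ of $\mathcal C_0$. Define
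$$\Psi_\alpha(z)=\begin{cases}\psi_\alpha(z),&|z|\le r_{|\alpha|},\\ \mathbb E\big[\psi_\alpha(Z)\,\big|\,|Z|>r_{|\alpha|}\big],&|z|>r_{|\alpha|}.\end{cases}$$

To each $z$ with $|z|>\log K$, attach a configuration as follows.

- If $|z|\le r_{2j+1}$, take $z$, $-z$, and $K-2$ points from Lemma B.1 with $y=-(\Phi(z)+\Phi(-z))/(K-2)$.
- If $|z|>r_{2j+1}$, take $z$ and $K-1$ points from Lemma B.1 with $y=-\Psi(z)/(K-1)$.

We check that $y\in\mathcal C$ for large $K$, uniformly in $z$. We use $\mathbb E[|Z|^k\mid|Z|>r]\sim r^k$ as $r\to\infty$. The coordinates of degree $2j+1$ vanish by oddness. Those of degree below $2j$ are $O(r_1^{2j-1}/K)=o(1)$. In degree $2j$,
$$\psi_\alpha(z)=z^\alpha/\sqrt{\alpha!}+O(1+|z|^{2j-2}).$$
Put $\theta=z/|z|$. Up to $o(1)$, the vector $y$ is therefore

- $-2|z|^{2j}e(\theta)/K$ when $|z|\le r_{2j+1}$;
- $-|z|^{2j}e(\theta)/K$ when $r_{2j+1}<|z|\le r_{2j}$;
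- the spherical average of $-(1-\eta)j!\,e(\cdot)$ when $|z|>r_{2j}$.

Each of these lies in $\mathcal C_0$.

Mix the first type of configuration with measure $\frac K2\gamma(dz)$ and the second with measure $K\gamma(dz)$. The total mass $\epsilon$ is at most $K\gamma(|z|>\log K)$, which tends to zero. The mixture has intensity
$$\gamma|_{\{|z|>\log K\}}+\kappa,\qquad\kappa\le\epsilon\Lambda\gamma|_B.$$
Its $\Phi$-integral vanishes. Indeed, the first type has moment vector zero, and the second contributes $\int_{|z|>r_{2j+1}}(\Phi-\Psi)\,d\gamma=0$.

Hence $\mu=(\gamma|_{\{|z|\le\log K\}}-\kappa)/(1-\epsilon)$ satisfies the hypotheses of Lemma B.3 for large $K$. Give the configuration from that lemma the remaining mass $1-\epsilon$. The full mixture has intensity $\gamma$, so a random permutation makes it a pool.

For large $K$, the radii $r_t$ are nonincreasing in $t$. A moment of degree at most $t$ can therefore be wrong only in a configuration of the second type with $|z|>r_t$. These have total mass $K\gamma(|z|>r_t)$. ∎

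*Proof of Theorem 2.* We have $-\log\gamma(|z|>r)\sim r^2/2$. Proposition 3, with $\eta$ arbitrarily small, gives the required upper bounds on $\pi_{2j}$ and $\pi_{2j+1}$.

For the lower bounds, let $x_1,\dots,x_K$ be the first coordinates of the candidates. In a $2j$-design, $\sum_iq(x_i)=K$. Hence $|x_1|^{2j}\le(1+o(1))j!K$.

A $(2j+1)$-design also has $\sum_ix_iq(x_i)=0$. Let $x_*$ be the coordinate of largest modulus. Then
$$\sum_i(1+x_i/x_*)\,q(x_i)=K.$$
Every term is nonnegative, and one equals $2q(x_*)$. Hence $|x_1|^{2j}\le(1+o(1))j!K/2$.

In either case $x_1\sim\gamma_1$, so the stated constraint is violated with the claimed probability. ∎

*Proof of Proposition 5.* If $\sum_lZ_l=0$, then $\sum_{l\ne i}\langle Z_i,Z_l\rangle=-|Z_i|^2$. Cauchy–Schwarz gives $\sum_l\langle Z_i,Z_l\rangle^2\ge K|Z_i|^4/(K-1)$. Therefore
$$\mathbb E\|\widehat\Sigma-I\|_F^2=K^{-2}\sum_{i,l}\mathbb E\langle Z_i,Z_l\rangle^2-d\ge\frac{d(d+2)}{K-1}-d.$$
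For the pool of [1], $(K-1)\widehat\Sigma$ is Wishart with $K-1$ degrees of freedom, which gives the stated value.

For the second part, take $d$ independent scalar pools $(\xi_{il})_{i\le N}$ from Theorem 2. Each is a $2$-design except with probability $e^{-(1/2-o(1))N}$. Put $a_i^2=\sum_{l\le d}\xi_{il}^2\sim\chi_d^2$, and let $o_1,\dots,o_d$ be an independent uniform orthonormal basis.

The $2dN$ points $\pm a_io_l$ have Gaussian marginals and vanishing odd moments. Also $\widehat\Sigma=(Nd)^{-1}\sum_ia_i^2\,I$, which equals $I$ when all $d$ scalar pools are $2$-designs. ∎

## C Complete-Path Weights and the Upper Bound

We use two estimates from [1]. Norms are under $\mathcal Q$. First, under Assumption 1 at order two and for $\ell\ge2$,
$$\|W-1\|_\ell\le\|M_n-1\|_\ell+C\|M_n\|_{4\ell}\,\mathcal A_{2\ell}.\tag{4}$$
This combines the finite-moment separation and ideal-density lemmas of [1, Appendix C]. Their proofs use the pool only through its marginals.

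Second, the coupling bound of [1, Appendix D] gives, with $Y=(W-1)_+$,
$$\|\nu_m-\Pi_n\|_{\rm TV}\le\mathbb E\big[Y(Y+\mathbb EY)^m\big]\le2^m\|W-1\|_{m+1}^{m+1}.\tag{5}$$

**Lemma C.1 (Products with rare errors).** *Let $\ell\ge2$. Let $w_k$ be bounded positive adapted factors with conditional mean one. Suppose the conditional moment of $|w_k-1|$ of order $i\in\{2,\ell\}$ is at most a constant $u_{i,k}$. Put*
$$u=\Big(\sum_ku_{2,k}\Big)^{1/2}+\Big(\sum_ku_{\ell,k}\Big)^{1/\ell}.$$
*If $u\le c_\ell$, then $\|\prod_kw_k-1\|_\ell\le C_\ell u$, for constants depending only on $\ell$.*

*Proof.* For martingale differences $d_k$, the Burkholder–Rosenthal inequality [17] states
$$\mathbb E\Big|\sum_kd_k\Big|^\ell\le C_\ell\,\mathbb E\Big(\sum_k\mathbb E[d_k^2\mid\text{past}]\Big)^{\ell/2}+C_\ell\sum_k\mathbb E|d_k|^\ell.$$
Take $d_k=M_k(w_k-1)$, where $M_k$ is the partial product. Minkowski's inequality and $\|M_k\|_\ell\le\|M_n\|_\ell$ give
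$$\|M_n-1\|_\ell\le Cu\,(1+\|M_n-1\|_\ell).$$
For small $u$, absorb the last term into the left side. ∎

*Proof of Theorem 4(1).* Use Proposition 3 with a parameter $\eta'$ satisfying $(1-\eta')(1+\eta)>1$. Then $r_{2j}^2\ge2\tau'\log n$ for some $\tau'>\tau$. Also $r_{2j+1}^2\ge r_{2j}^2/2$, and $r_t^2/\log n\to\infty$ for $t<2j$. In each case, $K\gamma(|z|>r_t)=e^{-(1/2+o(1))r_t^2}$.

The Gaussian marginals give $\|\bar\psi_\alpha\|_{\ell'}\le\|\psi_\alpha\|_{L^{\ell'}(\gamma)}$ for every $\ell'$. By Hölder's inequality, for $\ell'>\ell$,
$$\mathbb E|\bar\psi_\alpha|^\ell\le C\Pr(\bar\psi_\alpha\ne0)^{1-\ell/\ell'}.$$
Take $\ell'$ large. This moment is then $O(n^{-\tau})$ in degree $2j$ and $O(n^{-\tau/2})$ in degree $2j+1$. In lower degrees it decays faster than every power of $n$.

Fix a parent state. By Taylor's theorem, a candidate's value is a polynomial of degree at most $2j+1$ in its noise $z$, plus a remainder bounded by $Ch^{j+1}|z|^{2j+2}$. The coefficient of $\psi_\alpha$ in that polynomial is $O(h^{|\alpha|/2})$. Since $G_k\ge1/L$, for each fixed $\ell\ge2$ we obtain
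$$\mathbb E\big[|w_k-1|^\ell\mid\text{past}\big]\le u_\ell:=C\big(n^{-\ell j-\tau}+n^{-\ell(j+1/2)-\tau/2}+n^{-\ell(j+1)}\big).$$

For $\ell\in\{2,m+1\}$, we claim that $nu_\ell\le Cn^{-\ell(j+s)}$. The three terms require, respectively,
$$1+\ell s\le\tau,\qquad1-\ell(\tfrac12-s)\le\tau/2,\qquad1\le\ell(1-s).$$
The first follows from (3). For the second, $1-\ell(\frac12-s)\le2s\le\frac12+s\le\tau/2$. The third follows from $\ell\ge2$ and $s\le\frac12$.

Lemma C.1 now gives
$$\|M_n-1\|_{m+1}\le Cn^{-p/(m+1)}.\tag{6}$$
It also bounds $\|M_n\|_{4(m+1)}$, because $nu_\ell\to0$ for every $\ell\ge2$. Substituting into (4) and (5) proves the claim. ∎

## D A Lower Bound for Outer Metropolis–Hastings

Noisy weights do not by themselves imply a biased path, since the noise could depend only on discarded candidates. We exhibit a visible bias: the output contains too few large increments.

### D.1 The output density

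**Lemma D.1.** *Suppose $V=1/W$ is bounded, and put $\rho(x)=\mathbb E_{\mathcal P}(V-x)_+$. After $m$ updates from $\mathcal Q$, the MH chain has density $U(V)$ with respect to $\mathcal P$, where*
$$U(v)=(m+1)\int_0^v\rho(x)^m\,dx.$$

*Proof.* Write $U_m$ for the density after $m$ updates, so $U_0(v)=v$. From a state with inverse weight $v$, accepted moves have $\mathcal P$-density $\min\{v,V\}$. The rejection probability is $\rho(v)$. By reversibility,
$$U_{m+1}(v)=\mathbb E_{\mathcal P}\big[\min\{v,V\}U_m(V)\big]+\rho(v)U_m(v).$$
Assume the formula for $U_m$. Since $\rho'(x)=-\mathcal P(V>x)$ almost everywhere, differentiation gives
$$U_{m+1}'(v)=\int_v^\infty U_m'(x)\,\mathcal P(V>x)\,dx+\rho(v)U_m'(v)=(m+2)\rho(v)^{m+1}.$$
The function $U_{m+1}$ is locally Lipschitz and vanishes at zero, which completes the induction. ∎

### D.2 The instance

Put $\beta=h^j/\log n$ and $q_*=\max_{|z|\le\log n}q(z)$. Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$. Define
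$$f(x)=1+\frac\beta{q_*}\chi(x)\,q(x/\sqrt h),\qquad g(y)=1+\tfrac12\sin y,\qquad H_k(x,y)=f(x)g(y).$$
The polynomial $h^jq(x/\sqrt h)$ has coefficients bounded in $n$. Hence the values satisfy Assumption 1 at every order.

Let $\bar f=\int f(\sqrt h z)\,\gamma_1(dz)$, and start at $(0,0)$. Call $(x,y)$ *active* if $f(x)g(y)/\bar f\in[\frac12,\frac32]$. An active state moves to $(\sqrt h\,z,y')$. Here $z$ is the first noise coordinate, and $y'\in[-\frac\pi2,\frac\pi2]$ solves
$$g(y')=f(x)g(y)/\bar f.$$
Other states do not move. These are Euler kernels with $\|\sigma_k\|_{\rm op}\le1$, and $G_k=H_k$ everywhere.

We compare this instance with a *product model*. Put
$$F(z)=1+\beta\min\{q(z)/q_*,1\}.$$
At each step, this model selects a first coordinate $\xi_k$ from the pool with probability proportional to $F$. Its factor $w_k$ is the pool average of $F$ divided by $\gamma_1(F)$. Its target is $\lambda^{\otimes n}$, where $\lambda\propto F\gamma_1$.

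Suppose every candidate has first noise coordinate at most $\log n$ in modulus. Then $f(\sqrt hz)=F(z)$ at every candidate. Each step changes $\log g$ by at most $\beta$, and $n\beta\le1/\log n$, so all visited states are active. On this event, the two models have the same selection probabilities and MH ratios.

The complementary event has probability at most $(m+1)nK\gamma_1(|z|>\log n)=n^{-\omega(1)}$. The targets can likewise be coupled step by step. At an active state, the tilted noise law is proportional to $f(\sqrt hz)\gamma_1(dz)$, and is within $C\gamma_1(|z|>\log n)$ of $\lambda$ in TV.

On these coupling events, the path determines the selected noises. It therefore suffices to prove the lower bound for $(\xi_k)_{k<n}$ in the product model.

### D.3 Proof of Theorem 4(2)

Expectations below are under $\mathcal P$ for the product model. Under this law the steps are independent, $\xi_k\sim\lambda$, and $v_k=1/w_k$ has mean one. Also $|v_k-1|\le\beta$. For large $n$, both $V=\prod_kv_k$ and $V_k=V/v_k$ lie in $[\frac12,2]$.

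**Step 1: a large selected noise forces a large weight.** With $z_n$ from (2), put $I_k=\mathbf 1\{|\xi_k|>z_n\}$. Then $\epsilon:=\mathbb EI_k=n^{-\tau_0+o(1)}$.

Since $z_n\le\log n$, we have $q_*\ge(1+\zeta)K$. If $I_k=1$, the pool average of $F$ is therefore at least $1+(1+\zeta)\beta/q_*$. On the other hand, $\gamma_1(F)\le1+\beta/q_*$. Thus
$$I_k=1\ \Longrightarrow\ v_k\le1-\Delta,\qquad\Delta=\frac{\zeta\beta}{2q_*}.\tag{7}$$
Both $\beta$ and $\Delta$ equal $n^{-j+o(1)}$.

Set $\delta^2=\sum_k\operatorname{Var}v_k$ and $a=\beta+\delta$. Then
$$n\epsilon\Delta^2\le\delta^2\le n\beta^2.\tag{8}$$
In particular, $a\to0$. For $\ell\ge2$ we have $\sum_k\mathbb E|v_k-1|^\ell\le\beta^{\ell-2}\delta^2\le a^\ell$. Lemma C.1 gives
$$\|V-1\|_\ell+\|V_k-1\|_\ell\le C_\ell a.\tag{9}$$

**Step 2: the output density has a definite slope.** The function $\rho$ is convex, nonincreasing and $1$-Lipschitz. It satisfies $\rho(x)\ge1-x$ and $\rho(1)=\frac12\|V-1\|_1$.

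Independence gives $\operatorname{Var}V\ge\delta^2$. By Hölder's inequality and (9),
$$\|V-1\|_1\ge\frac{\|V-1\|_2^3}{\|V-1\|_4^2}\ge\frac{c\,\delta^3}{a^2}.$$
If $\delta\ge\beta$, this shows $\rho(1)\ge ca$. Otherwise $a\le2\beta$. In both cases,
$$\rho(x)\ge\max\{\Delta/2,\rho(1)\}\ge n^{-o(1)}a\qquad\text{for }x\le1-\Delta/2.$$

Define the nondecreasing function $\bar U_k(x)=\mathbb EU(xV_k)$. Since $(m+1)V_k\ge1$, Jensen's inequality gives
$$\bar U_k'(x)=(m+1)\,\mathbb E\big[V_k\rho(xV_k)^m\big]\ge\rho(x)^m.$$
Integrating over $[1-\Delta,1-\Delta/2]$ yields
$$\bar U_k(1)-\bar U_k(1-\Delta)\ge n^{-o(1)}\beta a^m.\tag{10}$$

**Step 3: curvature cannot cancel the slope.** For $|x-1|\le\beta$,
$$\rho(xV_k)\le\rho(1)+|V_k-1|+2\beta.$$
By (9), $\bar U_k'$ is therefore $Ca^{m-1}$-Lipschitz on this interval. We have $\mathbb E\bar U_k(v_k)=\mathbb EU(V)=1$ and $\mathbb Ev_k=1$. Taylor's theorem and (8) give
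$$\sum_k|\bar U_k(1)-1|\le Ca^{m-1}\delta^2\le C\sqrt n\,\beta a^m.\tag{11}$$

**Step 4: count the large noises.** Let $\Xi=\sum_k(I_k-\epsilon)$. It depends only on the selected noises and has target mean zero. By Lemma D.1, independence and (7), its output mean is
$$\sum_k\mathbb E\big[I_k(\bar U_k(v_k)-1)\big]\le\epsilon\sum_k\big(\bar U_k(1-\Delta)-1\big)\le-n^{-o(1)}\,n\epsilon\,\beta a^m.$$
The last inequality holds because the sum of (10) over $k$ dominates (11).

Put $t=(1+\sqrt{n\epsilon})\log^2n$. Bernstein's inequality gives $\mathcal P(|\Xi|>t)=n^{-\omega(1)}$. The same holds for the output law, since $U(V)\le2(m+1)$. As $|\Xi|\le n$, the two means differ by at most $2t$ times the TV distance, plus $n^{-\omega(1)}$.

By (8), $a\ge n^{-o(1)}\beta(1+\sqrt{n\epsilon})$. The TV distance is therefore at least
$$n^{-o(1)}\beta^{m+1}\,n\epsilon\,(1+\sqrt{n\epsilon})^{m-1}=n^{-j(m+1)+E(1-\tau_0)-o(1)},$$
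where $E(u)=\max\{u,(m+1)u/2\}$.

The function $E$ is strictly increasing, and (3) gives $E(1-\tau)=-(m+1)s$. Since $\tau_0<\tau$, the exponent exceeds $-(m+1)(j+s)=-p$ by a fixed positive amount. All estimates are uniform over the pools. ∎

## E The Brownian Pool Obstruction

*Proof of Theorem 1.* The exact values are $H_k=H(kh,\cdot)$, where
$$H(t,x)=1+(2-t)^{-1/2}\exp\Big\{-\frac{x^2}{2(2-t)}\Big\}.$$
They satisfy Assumption 1 at every order. Part 2 is (6) with $m=1$ and $p=2j-1+\tau$.

For part 1, fix an integer $r\ge2j+2$. The functions $\partial_x^iH(t,\cdot)$, $1\le i\le r$, are polynomials of distinct degrees times one Gaussian. They are therefore linearly independent on $[-1,1]$. By compactness,
$$\int_{-1}^1\Big|\sum_{i=1}^r\frac{a_i}{i!}\partial_x^iH(t,x)\Big|\,dx\ge c|a|\qquad(t\in[0,1],\ a\in\mathbb R^r).\tag{12}$$

Let $e_i$ be the pool average of $z^i$ minus its Gaussian mean. At parent $x$, Taylor's theorem gives
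$$S_k-G_k(x)=\sum_{i=1}^r\frac{h^{i/2}e_i}{i!}\,\partial_x^iH((k+1)h,x)+O_{L^2}(h^{(r+1)/2}),$$
uniformly in $x$, $K$ and the coupling.

Let $s_k(x)$ be the standard deviation of $w_k$ given $X_k=x$. Minkowski's integral inequality, (12) and $G_k\le2$ imply
$$\int_{-1}^1s_k(x)\,dx\ge c\,h^j\Big(\sum_{i\le2j}\mathbb Ee_i^2\Big)^{1/2}-Ch^{(r+1)/2}.$$
The pool average of $q-1$ is a fixed linear combination of $e_1,\dots,e_{2j}$. By (2), it is at least $\zeta$ when $|Z_1|>z_n$. Since $\tau_0<2$, the remainder is negligible, and for large $n$,
$$\int_{-1}^1s_k(x)\,dx\ge c\,h^j\,\gamma_1(|z|>z_n)^{1/2}.$$

Orthogonality of martingale increments and Jensen's inequality give
$$\operatorname{Var}W=\sum_k\mathbb E_{\mathcal Q}\big[M_k^2s_k(X_k)^2\big]\ge\sum_k\big(\mathbb E_{\mathcal Q}[M_ks_k(X_k)]\big)^2=\sum_k\big(\mathbb E_{\Pi_n}s_k(X_k)\big)^2.$$
For $k\ge n/2$, the density of $X_k$ under $\Pi_n$ is bounded below on $[-1,1]$, uniformly in $n$. Hence
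$$\operatorname{Var}W\ge c\,n^{1-2j}\gamma_1(|z|>z_n)=n^{1-2j-\tau_0+o(1)},$$
which proves part 1.

For fixed $K$, repeat the argument with $j=1$, $\zeta=1$, and $\sqrt{2K}$ in place of $z_n$. This gives $\operatorname{Var}W\ge c_K/n$. ∎
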